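\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\prox}{\operatorname{prox}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Causal Interpolation and Exactly Optimal Methods for Composite and Bilinear-Coupled Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A performance estimation problem (PEP) gives the worst case of one method. We compute the best worst case over all methods. Consider a problem assembled from any number of convex functions and linear operators, whose oracles are called in any prescribed order. Under a mild regularity condition, we prove that its minimax risk over all deterministic algorithms equals the value of an explicit semidefinite program. Every feasible point of the program yields a fixed-step method. The error may be a squared distance or a Bregman gap. For the saddle-point problem with bilinear coupling, this gives exactly optimal methods for every number of iterations. In the convex--concave case we also find the sharp transition between the $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ complexities.
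\end{abstract}

\section{Introduction}

Let $p,q$ be smooth convex functions and $A$ a matrix. Our starting point is the saddle-point problem
\begin{equation}\label{spp}
\min_{x}\max_{y}\ f(x,y)=p(x)+y^\top Ax-q(y).
\end{equation}
Krivchenko, Gasnikov and Kovalev \cite{kgk} used the interpolation conditions of \cite{thg,bhg} to write the PEP \cite{dt14} for \eqref{spp} as a semidefinite program (SDP). It evaluates a given method exactly. One would like to go on and find the best method, and two obstacles stand in the way. First, optimizing a PEP over step sizes is a nonconvex problem, usually attacked by relaxation or by branch and bound \cite{bnb,auto}. Second, the best fixed-step method might lose to an algorithm that uses line searches, function values or other nonlinear rules.

These obstacles have been overcome one problem at a time, by finding a method and a separate matching lower bound. This was done for smooth convex minimization (OGM \cite{kf,drori}), for strongly convex minimization (ITEM \cite{item,dt22}), for their proximal versions \cite{optista,proxitem}, and for fixed-point problems \cite{pr}. Recent algebraic arguments prove optimality among fixed-step methods for a single function \cite{gjp,vggt}. Convex synthesis is known in control for asymptotic rates and restricted families of multipliers \cite{ls,se}. For \eqref{spp}, the known upper and lower complexity bounds agree up to constant or logarithmic factors \cite{clo,ox,zhz,kgr,kb,pod}.

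We remove both obstacles for a general class of composite problems.
\begin{itemize}
\item The minimax risk over all deterministic algorithms is the value of one explicit SDP (Theorem~\ref{thm:main}). It does not change if we allow only fixed-step methods that evaluate one point per call of each function. Thus nonlinear rules, function values and parallel gradient evaluations gain nothing in the worst case. Monotone operators can be included as well (Appendix).
\item For \eqref{spp} the optimum is attained (Theorem~\ref{thm:spp}). With the order of oracle calls used in \cite{kgk}, the optimal $k$-iteration method comes from a second-order cone program of size $O(k)$.
\item For convex--concave problems with $L_x=L_y=L$ we solve this program asymptotically (Theorem~\ref{thm:law}). The sharp gap bounds in the two extreme regimes are $LR^2/k^2$ and $L_{xy}R^2/(4k)$. They cannot be added: no method guarantees $L_{xy}R^2/(4k)+O(LR^2/k^2)$.
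\end{itemize}
Our main tool is a causal form of interpolation conditions. They decide whether an oracle can release a solution in orthogonal pieces of prescribed sizes, whatever the algorithm asks. Resisting oracles go back to \cite{ny}, and our piecewise-affine hard functions descend from \cite{drori,dt22}. The idea of eliminating step sizes through orthogonality relations is taken from \cite{dt20}. A new feature is that the method and the adversary both switch between a function and its conjugate from call to call. This makes the conditions exact for every way of coupling the components.

\section{Preliminaries}

All spaces are Euclidean. We use standard facts on conjugates, proximal maps and monotone operators from \cite{bc}.

Let $\xi=(\xi^1,\dots,\xi^n)$ be a tuple of vectors, each assigned to one of finitely many spaces. An \emph{expression} is a fixed real linear combination of entries that lie in the same space. A \emph{form} is $Q[\xi]=\sum_{i,j}Q_{ij}\ip{\xi^i}{\xi^j}$, where $Q$ is symmetric and $Q_{ij}=0$ for entries in different spaces. Gram matrices of tuples have the same block structure.

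\begin{definition}\label{def:problem}
A \emph{composite problem} is a finite list of components of the following two kinds.
\begin{enumerate}
\item A closed proper convex function $\varphi$, with expressions $w,g$ and the relation $g\in\partial\varphi(w)$. Given $u$, its oracle returns $w'=\prox_\varphi(u)$, $g'=u-w'$ and $\varphi(w')$.
\item A linear operator $A\colon\cX\to\cY$ with $\|A\|\le L_A$, where $L_A>0$ is given. It comes with expressions $x,h^x$ in $\cX$ and $y,h^y$ in $\cY$, and the relations $h^x=A^\top y$, $h^y=Ax$. It has two oracles, $A$ and $A^\top$.
\end{enumerate}
An \emph{instance} is a choice of dimensions, functions and operators, together with a tuple $\xi$ that satisfies all the relations. We write $w_*$ for the value of an expression $w$ at this solution $\xi$.
\end{definition}

Gradient oracles are a special case. Let $e_\varphi(u)=\min_v\{\varphi(v)+\frac12\|u-v\|^2\}$ and $0\le\mu<L$. A function $p$ is $L$-smooth and $\mu$-strongly convex ($p\in\mathcal F_{\mu,L}$) if and only if
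\begin{equation}\label{moreau}
p=\tfrac{\mu}{2}\|\cdot\|^2+\ell\,e_\varphi,\qquad \ell=L-\mu,
\end{equation}
for a closed proper convex $\varphi$. Since $\nabla e_\varphi(u)=g'$ and $e_\varphi(u)=\varphi(w')+\frac12\|g'\|^2$, the oracle of $\varphi$ is equivalent to $u\mapsto(p(u),\nabla p(u))$.

Put $D(v)=\varphi(v)-\varphi(w_*)-\ip{g_*}{v-w_*}\ge0$ and $u_*=w_*+g_*$. Completing the square shows that the Bregman divergence of $e_\varphi$ is
\begin{equation}\label{breg}
B_\varphi(u):=e_\varphi(u)-e_\varphi(u_*)-\ip{g_*}{u-u_*}=\min_v\big\{D(v)+\tfrac12\|u-g_*-v\|^2\big\}.
\end{equation}

\begin{definition}
A \emph{schedule} lists the oracles called in each of the rounds $1,\dots,N$. Every function is called at least once. In each round an \emph{algorithm} submits finitely many points to each listed oracle. The points are arbitrary deterministic functions of the answers from earlier rounds, and their number is bounded independently of the dimensions. At the end the algorithm outputs a tuple $\hat\xi$ and a point $\hat u_\varphi$ for each function. It is a \emph{fixed-step method} if all queries and outputs are linear combinations of the vectors received earlier, with coefficients chosen in advance.
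\end{definition}

\begin{definition}
Given forms $\Omega,C\succeq0$ and weights $c_\varphi\ge0$, the \emph{error} and the \emph{minimax risk} are
\[
\Err=C[\hat\xi-\xi]+\sum_\varphi c_\varphi B_\varphi(\hat u_\varphi),\qquad
\mathcal R=\inf_{\text{algorithms}}\ \sup_{\text{instances with }\Omega[\xi]\le1}\Err .
\]
\end{definition}

A space is \emph{active} in round $t\le N$ if an oracle with values in that space is called in that round. All spaces are active in an additional round $N+1$, in which nothing is called.

\section{Causal interpolation conditions}

Both bounds use a decomposition
\[
\xi=\Delta_1+\dots+\Delta_{N+1},\qquad \hat\xi_t=\Delta_1+\dots+\Delta_t,
\]
where the \emph{increment} $\Delta_t$ vanishes in the spaces that are not active in round $t$. For an expression $w$, we write $w_t$ and $\hat w_t$ for its values at $\Delta_t$ and $\hat\xi_t$.

\paragraph{The side of the method.}
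Here $\hat\xi_t$ will be the estimate of $\xi$ after round $t$, but for now the decomposition is arbitrary. A vector is \emph{known after round $t$} if it is a linear combination, with coefficients fixed in advance, of entries of $\Delta_1,\dots,\Delta_t$ and of answers from rounds $1,\dots,t$, all in one space. A \emph{query rule} prescribes queries for round $t$ that are known after round $t-1$, and outputs that are known after round $N$.

A quantity is \emph{negligible} if it equals $\sum_t\ip{\Delta_t}{\zeta_t}$, where the entries of each tuple $\zeta_t$ are known after round $t-1$. We write $\equiv$ for equality up to a negligible quantity. For example, $\ip{w_s}{g_t}\equiv0$ for $s\ne t$. In Section~\ref{sec:sdp} the method will choose its increments so that all negligible terms cancel.

\paragraph{The side of the adversary.}
A \emph{profile} is a sequence $\Sigma=(\Sigma_1,\dots,\Sigma_{N+1})$ of Gram matrices of increments. In the \emph{resisting protocol}, the adversary first sees the queries of round $t$. It then picks $\Delta_t$ with Gram matrix $\Sigma_t$, with entries orthogonal to these queries and to all earlier queries, answers and increments. Then it answers. After the output it picks $\Delta_{N+1}$ in the same way, orthogonal to the output as well. All answers in this section lie in the span of the queries and increments. So it suffices that each dimension exceed the number of submitted and output vectors by $n(N+1)$.

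\medskip
To each component we attach a nonempty convex set of \emph{certificates}. A certificate defines forms $Q_1,\dots,Q_{N+1}$, which depend on it linearly. The \emph{value} of a profile for the component is
\[
\val(\Sigma)=\inf_{\text{certificates}}\ \sum_{t=1}^{N+1}\operatorname{tr}(Q_t\Sigma_t).
\]
The interpolation condition is $\val(\Sigma)>-\infty$.

\subsection{Convex functions}

\begin{definition}\label{def:fcert}
A certificate for a function $\varphi$ with weight $c$ consists of numbers $0=V_0\le V_1\le\dots\le V_{N+1}$ and $a_t,b_t\ge0$ such that, with $\nu_t=V_t-V_{t-1}$ and $\bar V_t=(V_{t-1}+V_t)/2$,
\[
a_tb_t\ge\nu_t^2\qquad\text{and}\qquad
\begin{cases}
a_t,\,b_t\le V_t&\text{if $\varphi$ is called in round $t$},\\
a_t=b_t=0&\text{if $t\le N$ and $\varphi$ is not called},\\
a_t\le b_t=2c\le2\bar V_t&\text{if $t=N+1$}.
\end{cases}
\]
Its forms are
\[
Q_t=\bar V_t\ip wg+\frac{a_t}4\|w\|^2+\frac{b_t}4\|g\|^2 .
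\]
\end{definition}

If $b_t>0$ and $a_tb_t=\nu_t^2$, then
\begin{equation}\label{square}
Q_t=V_{t-1}\ip wg+\frac{\|b_tg+\nu_tw\|^2}{4b_t}.
\end{equation}

\begin{theorem}\label{thm:func}
\emph{(a)} For each certificate there are a query rule with at most one point per call and a negligible quantity $\mathcal N$ such that, for every instance and every decomposition,
\[
cB_\varphi(\hat u)\le\sum_tQ_t[\Delta_t]+\mathcal N .
\]
\emph{(b)} Let $\val(\Sigma)>-\infty$. In the resisting protocol one can answer the queries of any algorithm so that, at the end, some closed proper convex $\varphi$ agrees with all answers and satisfies $g_*\in\partial\varphi(w_*)$ and $cB_\varphi(\hat u)\ge\val(\Sigma)$.
\end{theorem}

\begin{proof}
(a) Decreasing $a_t$ only strengthens the claim, so assume $a_tb_t=\nu_t^2$. Let $D^*(v)=\varphi^*(v)-\varphi^*(g_*)-\ip{w_*}{v-g_*}\ge0$. Every answer $(w',g')$ satisfies
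\begin{equation}\label{twofacts}
D(w')+D^*(g')=\ip{g'-g_*}{w'-w_*},\qquad D(w')-D(v)\le\ip{g'-g_*}{w'-v}\quad\forall v .
\end{equation}
We maintain convex combinations $\bar w,\bar g$ of the answers received, and the potential $E_t=V_t\,(D(\bar w)+D^*(\bar g))$. While $V_t=0$ we put $E_t=0$; the points $\bar w,\bar g$ then enter all formulas with coefficient zero. In rounds with $\nu_t=0$ we do nothing.

Let $t\le N$ and $\nu=\nu_t>0$. Then $\max\{a_t,b_t\}\ge\nu$. The oracle, the potential and the form $Q_t$ are invariant under the exchange $(\varphi,w,a_t)\leftrightarrow(\varphi^*,g,b_t)$. So it suffices to describe the round when $b=b_t\ge\nu$. Query the point
\begin{equation}\label{query}
u=\hat g_{t-1}+\Big(1-\frac\nu b\Big)\bar w+\frac\nu b\,\hat w_{t-1},
\end{equation}
and update
\[
\bar w\leftarrow\Big(1-\frac b{V_t}\Big)\bar w+\frac b{V_t}w',\qquad
\bar g\leftarrow\Big(1-\frac\nu{V_t}\Big)\bar g+\frac\nu{V_t}g' .
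\]
Put $\gamma=g'-\hat g_{t-1}$, which is known after round $t$. In the next display $\bar w$ is the point before the update. Convexity, \eqref{twofacts} and $w'=u-g'$ give
\begin{align}
E_t-E_{t-1}&\le(b-\nu)\big(D(w')-D(\bar w)\big)+\nu\big(D(w')+D^*(g')\big)\notag\\
&\le\ip{g'-g_*}{bw'-(b-\nu)\bar w-\nu w_*}\label{step}\\
&=\Big\langle\gamma-\sum_{s\ge t}g_s,\ -b\gamma-\nu\sum_{s\ge t}w_s\Big\rangle
\equiv\ip{\gamma-g_t}{-b\gamma-\nu w_t}+\nu\sum_{s>t}\ip{w_s}{g_s}.\notag
\end{align}
Moreover,
\begin{equation}\label{maxgamma}
\max_\gamma\ \ip{\gamma-g_t}{-b\gamma-\nu w_t}=\frac{\|bg_t+\nu w_t\|^2}{4b}.
\end{equation}
Summing over $t$ and using \eqref{square}, we obtain
\[
0\le E_N\le\sum_{t\le N}Q_t[\Delta_t]+V_N\ip{w_{N+1}}{g_{N+1}}+\mathcal N .
\]
This is the claim when $c=0$. If $c>0$, define $\hat u$ by \eqref{query} with $t=N+1$, and put $\alpha=\nu_{N+1}/b_{N+1}$. The last line of Definition~\ref{def:fcert} gives $\alpha\in[0,1]$ and $c(1-\alpha)\le V_N$. Taking $v=(1-\alpha)\bar w+\alpha w_*$ in \eqref{breg} yields
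\[
cB_\varphi(\hat u)\le E_N+\frac c2\|g_{N+1}+\alpha w_{N+1}\|^2 .
\]
The last term is the square in \eqref{square} for $t=N+1$, which proves (a).

\medskip
(b) Let $\eta_t$ be the minimum of $\sum_{s\le t}Q_s[\Delta_s]$ over all parameters that satisfy Definition~\ref{def:fcert} in rounds $1,\dots,t$ and have $V_t=1$. Before the first call, $\eta_t=+\infty$.

Denote the answers given so far by $(w^i,g^i,f^i)$, and let $\tilde f^i=\ip{w^i}{g^i}-f^i$ be the conjugate values. Define the \emph{margin} of a pair of vectors by
\[
M(w,g)=\min_i\{f^i-\ip g{w^i}\}+\min_i\{\tilde f^i-\ip w{g^i}\}+\ip wg .
\]
We maintain two properties after each round $t\le N$: the answers are interpolated by a closed proper convex function, and $M(\hat w_t,\hat g_t)\ge\eta_t$.

If $\varphi$ is not called in round $t$, both sides of this inequality change by $\ip{w_t}{g_t}$, by orthogonality. Suppose it is called. The two properties, the oracle and $\eta_t$ are invariant under conjugation, which exchanges $w$ with $g$ and $f^i$ with $\tilde f^i$. So we may assume $\|w_t\|\ge\|g_t\|$ in this round.

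\emph{Choice of a new slope.} For $\gamma\in\operatorname{span}\{w_t,g_t\}$ put
\[
\kappa(\gamma)=\ip\gamma{\gamma-g_t},\qquad \pi(\gamma)=\ip{\gamma-g_t}{-\gamma-w_t},\qquad e=\eta_{t-1}+\ip{w_t}{g_t}.
\]
We claim that some $\gamma$ satisfies
\begin{equation}\label{gamma}
\kappa(\gamma)\ge0,\qquad\min\{\pi(\gamma),\,e-\kappa(\gamma)\}\ge\eta_t .
\end{equation}
The concave function $\pi$ is maximal at $\gamma_0=(g_t-w_t)/2$, and $\kappa(\gamma_0)=(\|w_t\|^2-\|g_t\|^2)/4\ge0$. At the first call, $e=+\infty$ and $\eta_t=\|w_t+g_t\|^2/4=\pi(\gamma_0)$, so $\gamma_0$ works.

At a later call, combine the three concave functions $\pi$, $e-\kappa$, $e$ with weights $\nu$, $b-\nu$, $1-b$, where $0\le\nu\le b\le1$. By \eqref{maxgamma}, the maximum of the combination is
\[
(1-\nu)e+\frac{\|bg_t+\nu w_t\|^2}{4b},
\]
where the fraction is zero if $b=0$. This number is at least $\eta_t$: scale the minimizer for $\eta_{t-1}$ by $1-\nu$, and extend it by $\nu_t=\nu$, $b_t=b$, $a_t=\nu^2/b$. By the minimax theorem, and because $\pi\to-\infty$ at infinity, some $\gamma$ makes all three functions at least $\eta_t$. If $\kappa(\gamma)<0$, move $\gamma$ towards $\gamma_0$ until $\kappa=0$. This does not decrease $\pi$, and at the new point $e-\kappa=e\ge\eta_t$. The claim follows.

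Fix this $\gamma$, and put $\kappa=\kappa(\gamma)$ and $\eta'=\min\{\eta_{t-1},-\ip\gamma{w_t}\}$. Since $\pi(\gamma)=\ip{w_t}{g_t}-\kappa-\ip\gamma{w_t}$, the second part of \eqref{gamma} reads
\begin{equation}\label{etaprime}
\eta'+\ip{w_t}{g_t}-\kappa\ge\eta_t .
\end{equation}

\emph{The answers.} Write $\hat w=\hat w_{t-1}$ and $\hat g=\hat g_{t-1}$. Since $M(\hat w,\hat g)\ge\eta'$, there are real numbers $m_1,m_2$ with
\[
m_1\le f^i-\ip{\hat g}{w^i},\quad m_2\le\tilde f^i-\ip{\hat w}{g^i}\quad\forall i,\qquad m_1+m_2+\ip{\hat w}{\hat g}=\eta' .
\]
Answer all queries of the round with the oracle of
\[
\varphi_t(v)=\max\Big\{\ip{\hat g+\gamma}v+m_1,\ \max_i\big(\ip{g^i}v-\tilde f^i\big)\Big\}.
\]
This function interpolates the old answers, because $\gamma\perp w^i$.

Let $(w',g',f')$ be a new answer. Then $g'=\lambda(\hat g+\gamma)+\sum_i\lambda_ig^i$ and $\tilde f'=-\lambda m_1+\sum_i\lambda_i\tilde f^i$ for some convex weights supported on the active pieces. The query $w'+g'$ is orthogonal to $\Delta_t$. Hence the projections of $g'$ and $w'$ on the span of $\Delta_t$ are $\lambda\gamma$ and $-\lambda\gamma$. Therefore
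\begin{align*}
f'-\ip{\hat g_t}{w'}&\ge m_1+\ip{\gamma-g_t}{w'}=m_1-\lambda\kappa\ge m_1-\kappa,\\
\tilde f'-\ip{\hat w_t}{g'}&\ge(1-\lambda)m_2+\lambda\big(m_2-\eta'-\ip\gamma{w_t}\big)\ge m_2 .
\end{align*}
The old answers obey the same two bounds, by orthogonality. Thus $M(\hat w_t,\hat g_t)\ge\eta'+\ip{w_t}{g_t}-\kappa$, and \eqref{etaprime} completes the induction.

\emph{The final function.} Put $\eta_*=\eta_N+\ip{w_{N+1}}{g_{N+1}}$, so that $M(w_*,g_*)\ge\eta_*$. Take any $\alpha\in[0,1]$ and $V\ge c(1-\alpha)$. Scale the minimizer for $\eta_N$ by $V$, and extend it by $\nu_{N+1}=2c\alpha$, $a_{N+1}=2c\alpha^2$, $b_{N+1}=2c$. This is a certificate, so
\begin{equation}\label{valbound}
\val(\Sigma)\le V\eta_*+\frac c2\|g_{N+1}+\alpha w_{N+1}\|^2 .
\end{equation}
Letting $V\to\infty$ shows $\eta_*\ge0$. Set $f_*=\max_i\{f^i+\ip{g^i}{w_*-w^i}\}$. The bound on the margin says that
\[
f^i-f_*-\ip{g_*}{w^i-w_*}\ge\eta_*\ge0\qquad\forall i .
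\]
So the answers together with $(w_*,g_*,f_*)$ satisfy all pairwise subgradient inequalities. They are interpolated by the convex envelope $\varphi$ of the points $(w^i,f^i)$ and $(w_*,f_*)$.

For $v\in\operatorname{dom}\varphi$, let $\alpha$ be the weight of $w_*$ in a convex combination attaining $\varphi(v)$. Then $D(v)\ge(1-\alpha)\eta_*$, and the projection of $\hat u-g_*-v$ on the span of $\Delta_{N+1}$ is $-g_{N+1}-\alpha w_{N+1}$. Now \eqref{breg} and \eqref{valbound} with $V=c(1-\alpha)$ give $cB_\varphi(\hat u)\ge\val(\Sigma)$.
\end{proof}

\subsection{Linear operators}

In this subsection $s$ runs over the active rounds of $\cX$ and $t$ over those of $\cY$. We call $s$ and $t$ \emph{separated} if $A$ is called in a round $r$ with $s<r<t$, or $A^\top$ is called in a round $r$ with $t<r<s$. Put $X=(x,h^x)$, $Y=(y,h^y)$ and $e_1=(1,0)^\top$.

\begin{definition}\label{def:lcert}
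A certificate for $A$ consists of vectors $\lambda_s,\lambda'_t\in\R^2$ and a matrix
\[
\Gamma=\begin{pmatrix}\Gamma^X&\Lambda/2\\ \Lambda^\top/2&\Gamma^Y\end{pmatrix}\succeq0
\]
with $2\times2$ blocks $\Gamma^X_{ss'}$, $\Gamma^Y_{tt'}$, $\Lambda_{st}$, such that $\Lambda_{st}=\lambda_se_1^\top+e_1\lambda_t'^\top$ whenever $s,t$ are not separated. It contributes
\[
L_A\Gamma^X_{ss}[X]+\ip{\lambda_s^\top X}{h^x}\ \text{ to }Q_s,\qquad
L_A\Gamma^Y_{tt}[Y]+\ip{\lambda_t'^\top Y}{h^y}\ \text{ to }Q_t .
\]
A \emph{reduced} certificate is defined in the same way with $X=x$, $Y=y$, $e_1=1$ and scalar blocks.
\end{definition}

These certificates form a cone, so the value of a profile is $0$ or $-\infty$.

\begin{theorem}\label{thm:lin}
\emph{(a)} For each certificate there are a query rule and a negligible $\mathcal N$ such that $0\le\sum_tQ_t[\Delta_t]+\mathcal N$ for every instance and every decomposition. The rule submits at most $2N$ vectors to each of $A$ and $A^\top$. Suppose the certificate is reduced, $A$ is called in all active rounds $t\le N$ of $\cY$, and $A^\top$ in all active rounds $s\le N$ of $\cX$. Then one vector per call suffices.

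\emph{(b)} Let $\val(\Sigma)=0$. In the resisting protocol one can answer all queries consistently with an operator that satisfies $\|A\|\le L_A$, $A^\top y_*=h^x_*$ and $Ax_*=h^y_*$. If $h^x_s\in\R x_s$ and $h^y_t\in\R y_t$ for all $s,t$, it suffices that the value over reduced certificates be zero.
\end{theorem}

\begin{proof}
(a) Let $F_{st}$ be the matrix of inner products between the entries of $AX_s$ and those of $Y_t$. The operator $\left(\begin{smallmatrix}L_AI&A^\top\\A&L_AI\end{smallmatrix}\right)$ is positive semidefinite. Take the Gram matrix that it induces on the entries of all $X_s$ and $Y_t$, and pair this matrix with $\Gamma$. The result is nonnegative, and up to negligible terms it equals
\[
L_A\sum_s\Gamma^X_{ss}[X_s]+L_A\sum_t\Gamma^Y_{tt}[Y_t]+\sum_{s,t}\ip{\Lambda_{st}}{F_{st}} .
\]
Write $\Lambda_{st}=\lambda_se_1^\top+e_1\lambda_t'^\top+G_{st}$, so that $G_{st}=0$ unless $s,t$ are separated. The first two summands contribute
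\[
\sum_s\ip{\lambda_s^\top X_s}{A^\top y_*}+\sum_t\ip{\lambda_t'^\top Y_t}{Ax_*}
\equiv\sum_s\ip{\lambda_s^\top X_s}{h^x_s}+\sum_t\ip{\lambda_t'^\top Y_t}{h^y_t}.
\]
It remains to make the terms with $G$ negligible. For each $t$, let $r$ be the last round before $t$ in which $A$ is called, if there is one. In round $r$, submit to $A$ the entries of $\sum_{s<r}G_{st}^\top X_s$. Then $\sum_{s<r}\ip{G_{st}}{F_{st}}$ is the inner product of $Y_t$ with the answers, so it is negligible. The pairs separated by $A^\top$ are treated symmetrically. Each $t$ costs two vectors, or one for a reduced certificate. This gives the stated counts.

(b) The Gram matrices $\Sigma_X$ of all $X_s$ and $\Sigma_Y$ of all $Y_t$ are block diagonal and are determined by $\Sigma$. The matrices $F=(F_{st})$ produced by operators of norm at most $L_A$ form the compact convex set
\[
\mathcal M=\Big\{F:\begin{pmatrix}L_A\Sigma_X&F\\F^\top&L_A\Sigma_Y\end{pmatrix}\succeq0\Big\}.
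\]
We look for $F\in\mathcal M$ such that
\begin{equation}\label{Feq}
F_{st}=0\ \text{ for separated }s,t,\qquad
\sum_tF_{st}e_1=\ip{X_s}{h^x_s},\qquad\sum_sF_{st}^\top e_1=\ip{Y_t}{h^y_t}.
\end{equation}
Suppose there is none. Strict separation gives multipliers $\lambda_s,\lambda'_t$ and a matrix $\Lambda$ as in Definition~\ref{def:lcert} with
\[
\max_{F\in\mathcal M}\ip{-\Lambda}F+\sum_s\ip{\lambda_s^\top X_s}{h^x_s}+\sum_t\ip{\lambda_t'^\top Y_t}{h^y_t}<0 .
\]
The maximum equals the infimum of $L_A\operatorname{tr}(\Gamma^X\Sigma_X)+L_A\operatorname{tr}(\Gamma^Y\Sigma_Y)$ over all $\Gamma\succeq0$ with off-diagonal part $\Lambda/2$. This is semidefinite duality, since the latter program is strictly feasible. So some certificate has a negative value, a contradiction.

Take $F\in\mathcal M$ satisfying \eqref{Feq}. Let $A$ be the corresponding operator from the span of all $X_s$ to the span of all $Y_t$, extended by zero. By \eqref{Feq}, the vector $A^\top y_*-h^x_*$ is orthogonal to every $X_s$. It also lies in their span; in the reduced case this is the additional hypothesis. Hence it is zero, and likewise $Ax_*=h^y_*$.

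A vector submitted to $A$ in round $r$ is orthogonal to $X_s$ for $s\ge r$. All pairs with $s<r<t$ are separated. So its image is determined by its inner products with $X_s$, $s<r$, and lies in the span of $Y_t$, $t\le r$. The adversary can therefore return it in round $r$. The same holds for $A^\top$.
\end{proof}

\section{Construction of the optimal method}\label{sec:sdp}

Choose one certificate for each component, and from now on let $Q_t$ be the sum of their forms. The design program is
\begin{equation}\label{sdp}\tag{design-SDP}
\begin{aligned}
\vartheta_*=\inf\ \ &\vartheta\qquad\text{over $\vartheta\ge0$ and all certificates}\\
\text{subject to}\ \ &Q_t\preceq\vartheta\Omega\quad\text{on the spaces active in round $t$},\quad t=1,\dots,N,\\
&Q_{N+1}+C\preceq\vartheta\Omega .
\end{aligned}
\end{equation}
The condition $a_tb_t\ge\nu_t^2$ is a $2\times2$ linear matrix inequality, so this is an SDP. It has $O(N)$ scalar variables for each function and one matrix variable of order at most $4(N+1)$ for each operator. Step sizes do not appear in it.

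\begin{lemma}\label{lem:upper}
Every feasible point of \eqref{sdp} yields a fixed-step method with $\Err\le\vartheta\,\Omega[\xi]$ on every instance. Its queries are those of Theorems~\ref{thm:func}(a) and~\ref{thm:lin}(a).
\end{lemma}

\begin{proof}
Run the query rules of all components and output $\hat\xi=\hat\xi_N$. Add their inequalities, and let $\sum_t\ip{\Delta_t}{\zeta_t}$ be the total negligible part. We have $\Omega[\xi]=\sum_t\Omega[\Delta_t]+2\sum_t\ip{\Delta_t}{\Omega\hat\xi_{t-1}}$. So the constraints give, for every decomposition,
\begin{equation}\label{master}
0\le\Err\le\vartheta\,\Omega[\xi]+\sum_t\ip{\Delta_t}{r_t},\qquad r_t=\zeta_t-2\vartheta\Omega\hat\xi_{t-1}.
\end{equation}
We choose the increments round by round so that $r_t=0$ in every space active in round $t$. In the first active round of a space this holds automatically, since only the zero vector is known there.

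Let a space $\mathcal H$ be active in round $t\le N$, and let $t^+$ be its next active round. Denote by $\Delta$ the part of $\Delta_t$ in $\mathcal H$. No new vectors appear in $\mathcal H$ between these rounds. Hence the part of $r_{t^+}$ in $\mathcal H$ has the form $r-S\Delta$. Here $S$ is a fixed square matrix, and $r$ is a fixed combination of earlier increments and of answers from rounds up to $t$. The method sets
\[
\Delta=S^\dagger r,
\]
where $S^\dagger$ is the pseudoinverse. We must show that $S\Delta=r$ on every instance.

Keep the increments before round $t$, and complete them to a test decomposition. In every other space, put the whole remainder of $\xi$ into the first active round that is at least $t$. In $\mathcal H$, where the remainder is some $z$, put an arbitrary $\Delta$ into round $t$ and $z-\Delta$ into round $t^+$. By induction $r_t=0$ in $\mathcal H$. So the only term on the right of \eqref{master} that depends on $\Delta$ is $\ip{z-\Delta}{r-S\Delta}$, and this term is bounded below.

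Its quadratic part gives $S+S^\top\succeq0$, and therefore $\ker S=\ker S^\top$. Restricting to $\Delta$ with $S\Delta=0$ shows that $r$ is orthogonal to this kernel. Thus $r$ lies in the range of $S$, as required. All increments up to round $N$, and hence all queries and outputs, are fixed linear combinations of answers.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that all components have finite values on a profile $\Sigma$. Let $J(\Sigma)$ be the sum of these values and of $\operatorname{tr}(C\Sigma_{N+1})$. Then for every algorithm there is an instance on which $\xi$ has Gram matrix $\sum_t\Sigma_t$ and $\Err\ge J(\Sigma)$.
\end{lemma}

\begin{proof}
Run the resisting protocol, answering for each component by Theorem~\ref{thm:func}(b) or~\ref{thm:lin}(b). The resulting functions and operators, together with $\xi=\sum_t\Delta_t$, form an instance. The algorithm is deterministic, so it repeats the same run on this instance. Finally, $\Delta_{N+1}$ is orthogonal to $\hat\xi$ and to $\hat\xi_N$, so $C[\hat\xi-\xi]\ge C[\Delta_{N+1}]$.
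\end{proof}

\begin{definition}
A problem is \emph{regular} if at least one of the following holds:
\begin{itemize}
\item[(R1)] $\Omega[\xi]>0$ on every instance with $\xi\ne0$ (for example, $\Omega\succ0$);
\item[(R2)] there are no linear operators, and the expression $w+g$ is nonzero for every function.
\end{itemize}
\end{definition}

\begin{theorem}[Exact minimax risk]\label{thm:main}
For every regular composite problem and every schedule,
\[
\mathcal R=\vartheta_* .
\]
Every feasible value $\vartheta$ of \eqref{sdp} is guaranteed by a fixed-step method that uses no function values and evaluates at most one point in each call of a function.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives the second statement and $\mathcal R\le\vartheta_*$.

Let $0\le\vartheta<\vartheta_*$. Let $\mathcal U$ be the set of sequences of forms $(U_t)$, each restricted to the active spaces, such that $U_t\succeq Q_t$ for all $t$ for some choice of certificates. This set is nonempty and convex, and it does not contain $(\vartheta\Omega,\dots,\vartheta\Omega,\vartheta\Omega-C)$. Since $\mathcal U$ is stable under adding positive semidefinite forms, a separating functional is a nonzero profile $\Sigma$. It satisfies
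\begin{equation}\label{sep}
J(\Sigma)\ge\vartheta\sum_t\operatorname{tr}(\Omega\Sigma_t).
\end{equation}
In particular, all values are finite. Both sides are positively homogeneous. If the sum on the right is positive, we scale it to one, and Lemma~\ref{lem:lower} gives $\mathcal R\ge\vartheta$. Under (R1) the sum is positive, because it equals $\Omega[\xi]$ on an instance from Lemma~\ref{lem:lower}.

Under (R2) we show that $\mathcal U$ is closed. In a round where a function is called, $\nu_t^2\le a_tb_t$ and $a_t,b_t\le\nu_t+V_{t-1}$ imply $|a_t-\nu_t|\le V_{t-1}$ and $|b_t-\nu_t|\le V_{t-1}$. So its form is
\begin{equation}\label{coercive}
\frac{\nu_t}4\|w+g\|^2+O(V_{t-1}).
\end{equation}
In round $N+1$ we have $a_t,b_t,\nu_t\le2c$. By induction on $t$, bounded $(U_t)$ force bounded certificates, and so $\mathcal U$ is closed. We may then take \eqref{sep} to be strict. If the sum on its right is zero, then $J(\Sigma)>0$, and scaling up $\Sigma$ gives $\mathcal R=\infty$. In all cases $\mathcal R\ge\vartheta$.
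\end{proof}

As a check, consider minimizing one function $p\in\mathcal F_{\mu,L}$. Here $\xi=x$, $g=-(\mu/\ell)x$, $w=(L/\ell)x$ and $\Omega=1$. Take $b_t=V_t$ and $a_t=\nu_t^2/V_t$ for $t\le N$. For $\mu=0$, $C=0$ and $c=L$, the constraints become $\nu_t^2\le4\vartheta V_t$, which is the recursion of OGM \cite{kf}; for $N=1$ the value is $L/8$. For $\rho=\mu/L>0$, $C=1$ and $c=0$, the substitution $V_t=\vartheta(1-\rho)^2S_t$ gives
\[
\big((1-\rho)S_t-S_{t-1}\big)^2\le4S_t(1+\rho S_{t-1}),\qquad\vartheta\ge\frac1{1+\rho S_N}.
\]
These are the recursion and the guarantee of ITEM \cite{item}.

\section{Application to the bilinear-coupled saddle-point problem}

\subsection{Exactly optimal methods}

Consider \eqref{spp} with $p\in\mathcal F_{\mu_x,L_x}$, $q\in\mathcal F_{\mu_y,L_y}$ and $\|A\|\le L_{xy}$, where $0\le\mu_x<L_x$, $0\le\mu_y<L_y$ and $L_{xy}>0$. Let $(x_*,y_*)$ be a saddle point with
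\[
\omega_x\|x_*\|^2+\omega_y\|y_*\|^2\le1,\qquad\omega_x,\omega_y>0 .
\]
Thus we start at the origin. Another starting point reduces to this one once $Ax_0$ and $A^\top y_0$ are known.

By \eqref{moreau}, this is a composite problem with $\xi=(x,g^x,y,g^y)$. The two functions have expressions $(x-g^x,g^x)$ and $(y-g^y,g^y)$. The operator has
\[
h^x=-\mu_xx-\ell_xg^x,\qquad h^y=\mu_yy+\ell_yg^y .
\]
We consider two errors.
\begin{itemize}
\item The distance $C_x\|\hat x-x_*\|^2+C_y\|\hat y-y_*\|^2$. Here $c_x=c_y=0$.
\item For $\mu_x=\mu_y=0$, the gap $f(\hat x,y_*)-f(x_*,\hat y)$. It is the sum of the Bregman divergences of $p$ and $q$ at the saddle point. Here $C_x=C_y=0$, $c_x=L_x$ and $c_y=L_y$.
\end{itemize}
Let $j$ run over the disjoint union of the active rounds of the two spaces. The constants $\mu,\ell,\omega,C$ and the certificate $(V,a,b)$ are those of the space of $j$. Put $C_j=C$ in round $N+1$ and $C_j=0$ otherwise. Take a reduced certificate for $A$, and write $\lambda_s=W_s$, $\lambda'_t=-W_t$. Then \eqref{sdp} becomes
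\begin{equation}\label{sppsdp}\tag{spp-SDP}
\begin{aligned}
\min\ \ &\vartheta\qquad\text{over $\vartheta\ge0$, $W$, $\Gamma$ and two certificates from Definition~\ref{def:fcert}}\\
\text{subject to}\ \ &\begin{pmatrix}\vartheta\omega+\mu W_j-L_{xy}\Gamma_{jj}-\frac{a_j}4-C_j&\frac12\big(\ell W_j-\bar V_j+\frac{a_j}2\big)\\[3pt]
\frac12\big(\ell W_j-\bar V_j+\frac{a_j}2\big)&\bar V_j-\frac{a_j+b_j}4\end{pmatrix}\succeq0\quad\forall j,\\
&\Gamma\succeq0,\qquad2\Gamma_{st}=W_s-W_t\ \text{ for non-separated $s$ (of $x$) and $t$ (of $y$)}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:spp}
For either error and every schedule of the oracles $\nabla p,\nabla q,A,A^\top$, the minimax risk equals the minimum of \eqref{sppsdp}. It is attained by a fixed-step method with at most one gradient evaluation per call. If $A^\top$ is called whenever $\nabla p$ is, and $A$ whenever $\nabla q$ is, then the method also needs at most one matrix--vector product per call.
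\end{theorem}

\begin{proof}
The program is feasible: take $W=0$, $\Gamma=0$, $V_N=0$ in both spaces, and $\vartheta$ large. Lemma~\ref{lem:upper} and Theorem~\ref{thm:lin}(a) turn any feasible point into a method with the stated numbers of evaluations.

Define $\mathcal U$ and $J$ as before, but with reduced certificates. We claim that bounded $(U_t)$ again force bounded certificates. Suppose the parameters of earlier rounds are bounded. By \eqref{coercive}, the form with index $j$ in the space of $x$ is
\[
\big(\nu_j/4+L_{xy}\Gamma_{jj}-\mu W_j\big)\|x\|^2-\ell W_j\ip x{g^x}+O(1).
\]
If it is bounded above, the determinant condition gives $W_j^2=O(1+|W_j|)$. So $W_j$ is bounded, and then so are $\nu_j$ and $\Gamma_{jj}$. The same holds in the space of $y$. Hence the minimum is attained and $\mathcal U$ is closed.

For $\vartheta\ge0$ below the minimum, we obtain a profile for which \eqref{sep} is strict. In this profile, replace each $g^x_t$ by its orthogonal projection on $\R x_t$, and each $g^y_t$ by its projection on $\R y_t$. The only Gram entries that change are $\|g_t^x\|^2$ and $\|g_t^y\|^2$, and they decrease. These entries do not occur in $\Omega$, in $C$ or in the reduced forms of $A$. In the forms of the functions their coefficients are $(a_t+b_t)/4-\bar V_t\le0$. So \eqref{sep} remains strict.

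In particular, the new profile is nonzero, and therefore $\sum_t\operatorname{tr}(\Omega\Sigma_t)>0$. It also has $h^x_s\in\R x_s$ and $h^y_t\in\R y_t$. By the last sentence of Theorem~\ref{thm:lin}(b), the proof of Lemma~\ref{lem:lower} applies to it and gives $\mathcal R\ge\vartheta$.
\end{proof}

The last condition of the theorem covers simultaneous updates, alternating updates, and any pattern in which one player moves several times in a row.

The methods of \cite{kgk} use the \emph{alternating} schedule: one iteration calls $(\nabla p,A^\top)$ and then $(\nabla q,A)$. For $k$ iterations, number the indices $j=1,\dots,2k+2$, odd for $x$ and even for $y$, the last two being terminal. Then $\nu_j=V_j-V_{j-2}$ with $V_{-1}=V_0=0$, and only consecutive indices are non-separated. A matrix specified on a path has a positive semidefinite completion exactly when its specified $2\times2$ principal submatrices are positive semidefinite \cite{gjsw}. So with $\tau_j=\Gamma_{jj}\ge0$, the last line of \eqref{sppsdp} reduces to
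\begin{equation}\label{path}
(W_{j+1}-W_j)^2\le4\tau_j\tau_{j+1},\qquad j=1,\dots,2k+1 .
\end{equation}
The result is a second-order cone program with $O(k)$ variables and constraints.

\subsection{Sharp complexity in the convex--concave case}

Let $\mu_x=\mu_y=0$, $L_x=L_y=L$ and $\|x_*\|^2+\|y_*\|^2\le R^2$. Let $k(\varepsilon)$ be the least number of alternating iterations after which some algorithm guarantees $f(\hat x,y_*)-f(x_*,\hat y)\le\varepsilon$.

\begin{theorem}\label{thm:law}
Suppose $K=L/L_{xy}>2$ and $T=LR^2/(4\varepsilon)\ge2$. Define $\sigma>0$ and $\Phi$ by
\[
\frac{LR^2}{\sigma^2}+\frac{L_{xy}R^2}\sigma=4\varepsilon,\qquad\Phi=\sigma+\frac L{L_{xy}}\ln\Big(1+\frac{L_{xy}}L\sigma\Big).
\]
Then, with an absolute implied constant,
\[
\Phi-O\big(\ln T+\sqrt T/K\big)\le k(\varepsilon)\le\frac\Phi{1-2/K}+\frac32 .
\]
In particular, $k(\varepsilon)/\Phi\to1$ as $K,T\to\infty$ at arbitrary relative speeds.
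\end{theorem}

\begin{proof}
Rescale so that $R=1$. By Theorem~\ref{thm:spp}, $k$ iterations suffice exactly when \eqref{sppsdp} is feasible with $\vartheta=\varepsilon$. Divide $V_j,a_j,b_j$ and $LW_j$ by $4\varepsilon$, and call the results $V_j,a_j,b_j,W_j$. Put $\beta_j=L_{xy}\tau_j/\varepsilon\ge0$. The constraints become
\begin{equation}\label{norm}
\begin{pmatrix}1-\beta_j-a_j&2(W_j-\bar V_j)+a_j\\2(W_j-\bar V_j)+a_j&4\bar V_j-a_j-b_j\end{pmatrix}\succeq0,\qquad|W_{j+1}-W_j|\le\frac K2\sqrt{\beta_j\beta_{j+1}},
\end{equation}
together with Definition~\ref{def:fcert} for $c=T$.

Define the increasing function $\psi(v)\in[0,K)$ by $\psi^2/v+\psi/K=1$ and $\psi(0)=0$. Then $\sigma=T/\psi(T)$. Substituting $v=\psi^2/(1-\psi/K)$ and integrating by parts gives $\Phi=\int_0^Tdv/\psi(v)$. Since $\psi\le\sqrt v$, we have $\Phi\ge2\sqrt T$. So the last statement follows from the two bounds.

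\emph{Upper bound.} Let $v(t)$ be the solution of $v'=\psi(v)$ that vanishes for $t\le0$ and is positive for $t>0$. Then $v(\Phi)=T$ and $0\le v''\le\frac12$, and $(\sqrt v)'=\frac12\sqrt{1-v'/K}$ for $t>0$. Put $\delta=2/K$ and $t_j=(1-\delta)j/2$. For $j\le2k$ set
\[
V_j=b_j=v(t_j),\qquad a_j=\nu_j^2/V_j .
\]
For the two terminal indices set $\nu_j=a_j=0$ and $b_j=2T$. For all $j$ set $W_j=\bar V_j-a_j/2$ and $\beta_j=1-a_j$.

The terminal conditions $\bar V_j\ge T$ hold once $t_{2k-1}\ge\Phi$, which happens for some $k\le\Phi/(1-\delta)+3/2$. The matrices in \eqref{norm} are then diagonal and nonnegative. For $j\le2k$,
\[
a_j\le4\big(\sqrt{V_j}-\sqrt{V_{j-2}}\big)^2\le(1-\delta)\big(1-v'(t_{j-2})/K\big).
\]
Hence $\frac K2\sqrt{\beta_j\beta_{j+1}}\ge1+\frac{1-\delta}2v'(t_{j-2})$. On the other hand,
\[
|W_{j+1}-W_j|\le\frac{1-\delta}2v'(t_{j+1})+\frac12\le\frac{1-\delta}2v'(t_{j-2})+\frac78 .
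\]
The last link has $\beta_{2k+1}=\beta_{2k+2}=1$ and $0\le W_{2k+2}-W_{2k+1}=V_{2k}-V_{2k-1}\le K/2$. So the point is feasible.

\emph{Lower bound.} Take any feasible point. By \eqref{norm}, $a_j+\beta_j\le1$ and $|W_j-\bar V_j+a_j/2|\le\bar V_j^{1/2}$. For $j\le2k$ we have $\nu_j^2\le a_jV_j\le V_j$, so $\sqrt{V_j}\le\sqrt{V_{j-2}}+1$. At the terminal indices, $\bar V_j\ge T$ and $\nu_j^2\le2T$. Therefore
\[
V_{2k-1},\,V_{2k}\ge T-\sqrt T,\qquad W_{2k+1}\ge T-\sqrt T-1 .
\]
Put $Z=1/(1+\psi^2/v)=1/(2-\psi/K)$ and $H=2Z\psi/v$. The functions $Z\in[\frac12,1]$ and $vH$ are increasing, $H\le v^{-1/2}$, and $H+Z/K=1/\psi$. For $j\le2k$, combine $a_j+\beta_j\le1$ with $a_j\ge(2\psi\nu_j-\psi^2)/V_j$, where $\psi=\psi(V_j)$. This gives
\begin{equation}\label{budget}
1\ge H(V_j)\nu_j+Z(V_j)\beta_j,
\end{equation}
where the first term is zero if $V_j=0$.

For $v\in[V_{j-2},V_j]$ we have
\[
H(V_j)\ge\frac{vH(v)}{(1+\sqrt v)^2}\ge H(v)-\frac2{\sqrt v\,(1+\sqrt v)} .
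\]
Integrating up to $T-\sqrt T$ in each of the two spaces yields $\sum_{j\le2k}H(V_j)\nu_j\ge2\int_0^TH-O(\ln T)$.

For $s\in[0,T]$, let $i\le2k$ be the last index with $V_i<s$, or $i=1$ if there is none. Since $V_1\le1$, in both cases $W_i\le s+\sqrt T+2$. By \eqref{norm}, $W_{2k+1}-W_i\le\frac K2\big(1+\sum_{i<j\le2k}\beta_j\big)$. Thus
\[
\sum_{j\le2k:\ V_j\ge s}\beta_j\ge\frac2K(T-s)-O\big(1+\sqrt T/K\big).
\]
Integrate over $s\in[0,T]$ against $dZ$ plus an atom of mass $Z(0)$ at zero. We get $\sum_{j\le2k}Z(V_j)\beta_j\ge\frac2K\int_0^TZ-O(1+\sqrt T/K)$. Summing \eqref{budget} now gives $2k\ge2\Phi-O(\ln T+\sqrt T/K)$.
\end{proof}

Put $\lambda=\sigma/K$. As $\lambda\to0$ we have $\Phi\sim\sqrt{LR^2/\varepsilon}$, the complexity of OGM. As $\lambda\to\infty$ we have $\Phi\sim L_{xy}R^2/(4\varepsilon)$. For fixed $\lambda$ and $K\to\infty$, the theorem gives $k=k(\varepsilon)\sim K(\lambda+\ln(1+\lambda))$, while $\varepsilon\ge L_{xy}R^2/(4K\lambda)$. Hence
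\[
\varepsilon\ge\frac{L_{xy}R^2}{4k}+\Big(\frac{\ln(1+\lambda)}4-o(1)\Big)\frac{LR^2}{k^2}.
\]
Since $\lambda$ is arbitrary, no guarantee of the form $L_{xy}R^2/(4k)+\mathrm{const}\cdot LR^2/k^2$ holds with an absolute constant.

\section{Conclusion}

For composite problems with a prescribed order of oracle calls, the search for the best deterministic algorithm is a convex problem. Feasible points of one SDP give fixed-step methods, and its separating functionals give instances that are hard for every algorithm. For the bilinear-coupled saddle-point problem this determines the minimax risk and an optimal method at every horizon.

Our results do not cover randomized algorithms or an adaptively chosen order of calls. Nor do they cover errors of other types, such as the gradient norm at the output, the gap maximized over a ball, or function values under strong convexity. Outside the one-product case of Theorem~\ref{thm:spp}, the method may multiply a matrix by several vectors in one call. If only one vector is allowed there, the SDP remains a lower bound, and we do not know the exact risk.

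\section{Appendix: Monotone operators}

We add a third kind of component to Definition~\ref{def:problem}. It is a maximal monotone operator $\mathcal T$ with the relation $g\in\mathcal T(w)$, called at least once. Given $u$, its oracle returns the unique pair $(w',g')$ in the graph with $w'+g'=u$. After a linear change of variables, this also covers evaluations of Lipschitz operators and of cocoercive operators. The certificates are those of Definition~\ref{def:fcert} with $c=0$ and $a_t=b_t=\nu_t$. Condition (R2) is imposed on these components as on functions.

\begin{theorem}
Theorem~\ref{thm:main} remains true for problems with monotone components.
\end{theorem}

\begin{proof}
It suffices to prove both parts of Theorem~\ref{thm:func} for such a component.

(a) Query $u=\hat w_{t-1}+\hat g_{t-1}$, which is \eqref{query} with $b=\nu$. The second line of \eqref{step} is then $\nu\ip{g'-g_*}{w'-w_*}$, and it is nonnegative by monotonicity. The rest of that computation is unchanged.

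(b) Now $\eta_t=\min\{\eta_{t-1}+\ip{w_t}{g_t},\ \|w_t+g_t\|^2/4\}$ in a round with a call. Use the margin $M(w,g)=\min_i\ip{w^i-w}{g^i-g}$. We keep the set of answers monotone and maintain $M(\hat w_t,\hat g_t)\ge\eta_t$. Rounds without a call are treated as before.

In a round with a call, put $d=(w_t-g_t)/2$ and $\eta'=\min\{\eta_{t-1},\|d\|^2\}$, so that $\eta_t=\eta'+\ip{w_t}{g_t}$. Using one more dimension, choose $z$ orthogonal to all vectors so far, with $\|z\|^2=\|d\|^2-\eta'$. The auxiliary pair
\[
(\hat w_{t-1}+d+z,\ \hat g_{t-1}-d+z)
\]
has margin at least $\eta_{t-1}-\eta'\ge0$. So it can be added to the old answers. Extend the resulting set to a maximal monotone operator on the span of all current vectors, and answer with this operator.

Let $(w',g')$ be a new answer. The auxiliary pair and $(\hat w_t,\hat g_t)$ have the same difference of their two entries. Also $w'+g'-\hat w_{t-1}-\hat g_{t-1}$ is orthogonal to $z$ and to $w_t+g_t$. Apply the identity $4\ip vu=\|v+u\|^2-\|v-u\|^2$ to both pairs. Monotonicity with respect to the auxiliary pair then gives
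\[
\ip{w'-\hat w_t}{g'-\hat g_t}\ge\tfrac14\|w_t+g_t\|^2-\|z\|^2=\eta_t .
\]
The old answers satisfy the same bound, by orthogonality. At the end, finiteness of the value gives $M(w_*,g_*)\ge0$, as before. Hence the answers together with $(w_*,g_*)$ extend to a maximal monotone operator.
\end{proof}

\end{document}
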